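# A Short Proof of the Multiplier Rule for Globally Efficient Solutions of Vector Equilibrium Problems with Generalized Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu characterized the globally efficient solutions of a constrained vector equilibrium problem by Lagrange multipliers, assuming Slater's condition, generalized cone-subconvexlikeness, and pointed convex ordering cones with nonempty interior. We give a short proof under the same assumptions, in real Hausdorff topological vector spaces. The only result quoted is the separation of an open convex set from a point. One substitution in the resulting strict inequality gives the positivity properties of both multipliers. The Kuhn-Tucker condition for differentiable cone-preinvex mappings follows, without closedness of the cones.

## 1. Introduction

We work with real Hausdorff topological vector spaces $X$, $Y$, $Z$, which need not be locally convex. The spaces $Y$ and $Z$ are ordered by pointed convex cones $C$ and $K$, each with nonempty interior. The data are a nonempty set $D\subset X$, a mapping $g:D\to Z$, and a mapping $F:D\times D\to Y$ that vanishes on the diagonal. The feasible set is

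$$A=\{x\in D: g(x)\in -K\}.\tag{1.1}$$

Given $P\subset Y$ such that $P\cup\{0\}$ is a convex cone, the constrained vector equilibrium problem asks for a point $x\in A$ with

$$F(x,y)\notin -P,\quad \forall y\in A.\tag{VEPC}$$

Gong [1] obtained optimality conditions for (VEPC) with cone-convex data. Qiu [2, Theorem 3.1] characterized its globally efficient solutions under Slater's condition and the generalized cone-subconvexlikeness of Yang [3]. Later work treats differentiable data [4] and Henig efficient solutions [5].

Qiu's proof uses two convexity lemmas to separate a closed conic hull from an open cone. It then makes three further arguments: the multipliers lie in the dual cones, the first multiplier is nonzero, and it is strictly positive. The shortest other route known to us quotes a theorem of the alternative, such as those in [3, 6]. This moves the convexity, the separation, and the first argument into the quoted theorem, and leaves the other two to be done. Separating first and excluding a zero multiplier afterwards is also the pattern in more recent work on weak solutions, for example [7, Lemma 4.1].

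In this note we prove Qiu's theorem from the definitions and the Hahn-Banach theorem. We separate a single open cone from the origin. By Slater's condition, *this cone already contains $(C\setminus\{0\})\times K$*, and that inclusion replaces all three arguments. We then deduce the Kuhn-Tucker condition under cone-preinvexity. Section 4 specializes the results to variational inequalities and optimization problems.

The ingredients have precedents. The open cone is the one by which Yang [8] and Chen and Rong [9] characterize generalized subconvexlikeness. Its convexity is their result, which we verify directly. Such cones are also central to the alternative theorem of Flores-Bazán, Hadjisavvas, and Vera [10]. Reading Slater's condition as an interiority statement is classical in convex duality [11], and our sufficiency argument is Qiu's, put in direct form. Our contribution is the shorter proof of necessity.

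## 2. Preliminaries and Definitions

Write $Y^*$ and $Z^*$ for the continuous duals, and put

$$\begin{aligned}K^*&=\{\psi\in Z^*:\langle\psi,k\rangle\ge 0,\ \forall k\in K\},\\ C^{+i}&=\{\varphi\in Y^*:\langle\varphi,c\rangle>0,\ \forall c\in C\setminus\{0\}\}.\end{aligned}\tag{2.1}$$

From now on, a convex cone is understood to contain the origin. Every convex cone $Q$ satisfies

$$r\operatorname{int}Q\subset\operatorname{int}Q\quad(r>0),\qquad Q+\operatorname{int}Q\subset\operatorname{int}Q,\tag{2.2}$$

because the left-hand sides are open subsets of $Q$. If $Q$ is pointed and the space is nonzero, then $0\notin\operatorname{int}Q$, because a cone containing a neighborhood of $0$ is the whole space.

*Definition 2.1* (see [3]). Let $Q$ be a convex cone in a topological vector space $E$. A mapping $h:D\to E$ is *generalized $Q$-subconvexlike* if some $\theta\in\operatorname{int}Q$ has the following property. Whenever $y_1,y_2\in D$, $\lambda\in(0,1)$, and $\varepsilon>0$, one can find $y_3\in D$ and $\rho>0$ with

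$$\varepsilon\theta+\lambda h(y_1)+(1-\lambda)h(y_2)\in\rho h(y_3)+Q.\tag{2.3}$$

*Definition 2.2* (see [2]). The set $D$ is *invex* with respect to $\eta:D\times D\to X$ if it contains $x+t\eta(y,x)$ for all $x,y\in D$ and $t\in[0,1]$. In that case $h$ is *$Q$-preinvex* with respect to $\eta$ if, for all such $x,y,t$,

$$(1-t)h(x)+th(y)\in h(x+t\eta(y,x))+Q.\tag{2.4}$$

The choice $\eta(y,x)=y-x$ gives *$Q$-convexity*.

*Definition 2.3* (see [2, Definition 2.8]). A point $\bar x\in A$ is a *globally efficient solution* of (VEPC) if some pointed convex cone $H\subset Y$ satisfies

$$C\setminus\{0\}\subset\operatorname{int}H,\qquad F(\bar x,y)\notin -H\setminus\{0\},\quad\forall y\in A.\tag{2.5}$$

The one result we quote is the geometric Hahn-Banach theorem.

**Lemma 2.4** (see [12, Theorem 3.4(a)]). *If $S$ is a nonempty open convex subset of a real Hausdorff topological vector space and $0\notin S$, then some continuous linear functional is strictly positive on $S$.*

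## 3. Optimality Conditions

Fix $\bar x\in A$. For $y\in D$ and a given pair $(\varphi,\psi)\in Y^*\times Z^*$, write

$$h(y)=(F(\bar x,y),g(y)),\qquad L(y)=\langle\varphi,F(\bar x,y)\rangle+\langle\psi,g(y)\rangle.$$

**Theorem 3.1** (Qiu [2]). *Suppose that* (i) *$g(x_0)\in-\operatorname{int}K$ for some $x_0\in D$ (Slater's condition), and* (ii) *$h$ is generalized $C\times K$-subconvexlike on $D$. Then $\bar x$ is a globally efficient solution of* (VEPC) *if and only if some $\varphi\in C^{+i}$ and $\psi\in K^*$ satisfy*

$$L(\bar x)=\min_{y\in D}L(y),\qquad\langle\psi,g(\bar x)\rangle=0.\tag{3.1}$$

*Proof.* Let $\bar x$ be globally efficient, with $H$ as in (2.5). If $Y=\{0\}$, zero multipliers suffice. Otherwise $C\ne\{0\}$ and $0\notin\operatorname{int}H$. Put

$$G=\operatorname{int}H\times\operatorname{int}K,\qquad S=\bigcup_{r>0,\ y\in D}\bigl(rh(y)+G\bigr).\tag{3.2}$$

The set $S$ is nonempty, open, and invariant under positive scaling. It omits $0$, since $h(y)\in-G$ would give $y\in A$ and $F(\bar x,y)\in-\operatorname{int}H$, contrary to (2.5).

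To see that $S$ is convex, it suffices to check that $S+S\subset S$. Up to a positive factor, a sum of two points of $S$ has the form $s=\lambda h(y_1)+(1-\lambda)h(y_2)+w$, with $\lambda\in(0,1)$ and $w\in G$. Choose $\varepsilon>0$ so small that $w-\varepsilon\theta\in G$. By (2.3), (2.2), and $C\subset H$,

$$s\in\rho h(y_3)+(C\times K)+(w-\varepsilon\theta)\subset\rho h(y_3)+G\subset S.\tag{3.3}$$

Lemma 2.4 now gives $(\varphi,\psi)\in Y^*\times Z^*$ with

$$rL(y)+\langle(\varphi,\psi),w\rangle>0,\quad\forall r>0,\ y\in D,\ w\in G.\tag{3.4}$$

Let $c\in C\setminus\{0\}$ and $k\in K$. For small $r>0$, the point $w=(c,k)-rh(x_0)$ lies in $G$, because $c\in\operatorname{int}H$ and $k-rg(x_0)\in K+\operatorname{int}K$. With this $w$ and $y=x_0$, inequality (3.4) reads

$$\langle\varphi,c\rangle+\langle\psi,k\rangle>0.\tag{3.5}$$

Taking $k=0$ gives $\varphi\in C^{+i}$, and letting $c\to0$ along a ray gives $\psi\in K^*$. Letting $r\to\infty$ in (3.4), with $y$ and $w$ fixed, gives $L\ge0$ on $D$. In particular $0\le L(\bar x)=\langle\psi,g(\bar x)\rangle\le0$, and (3.1) follows.

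Conversely, (3.1) gives $\langle\varphi,F(\bar x,y)\rangle\ge L(y)\ge L(\bar x)=0$ for every $y\in A$. Hence the pointed convex cone $H=\{u\in Y:\langle\varphi,u\rangle>0\}\cup\{0\}$ satisfies (2.5). □

**Corollary 3.2.** *Suppose that Slater's condition holds, that $D$ is invex with respect to $\eta$, and that $F(\bar x,\cdot)$ is $C$-preinvex and $g$ is $K$-preinvex with respect to $\eta$. Then the equivalence in Theorem 3.1 holds.*

*Proof.* Condition (2.3) holds with $\rho=1$, $y_3=y_2+\lambda\eta(y_1,y_2)$, and any $\theta\in\operatorname{int}(C\times K)$. □

*Remark 3.3.* The proof of Theorem 3.1 saves work in three places.

1. No closure is taken. The argument in [2] passes through its Lemmas 2.5 and 2.6, the identity $\operatorname{cl}\operatorname{cone}(M+Q)=\operatorname{cl}\operatorname{cone}(M+\operatorname{int}Q)$, and the successive disjointness statements (3.4)–(3.6) of that paper. Here we need only $0\notin S$ and (3.3).

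2. The case $\varphi=0$ needs no separate treatment. Both [2] and the route through a theorem of the alternative first obtain a nonzero pair of multipliers. They then exclude $\varphi=0$ by contradiction, using the fact that a nonzero element of $K^*$ is positive on $\operatorname{int}K$. We use neither the contradiction nor that fact.

3. The dual cone of $H$ never appears. In [2] one proves $\varphi\in H^*$ from the density of $\operatorname{int}H$ in $H$, and then proves strict positivity on $C\setminus\{0\}$ with a balanced neighborhood. Here strict positivity is the case $k=0$ of (3.5).

*Remark 3.4.* (i) Lemma 2.4 is no stronger a tool than the theorem requires, since it already follows from the case in which $D$ is a single point. Let $U\subset Y$ be nonempty, open, and convex, with $0\notin U$. Take $C=H=\{0\}\cup\bigcup_{r>0}rU$, $D=\{\bar x\}$, $F=0$, $Z=\mathbb R$, $K=[0,\infty)$, and $g=-1$. The hypotheses of Theorem 3.1 and condition (2.5) hold, and the resulting $\varphi\in C^{+i}$ is strictly positive on $U$.

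(ii) The same proof works when hypothesis (ii) is replaced by near subconvexlikeness [6], that is, convexity of the closure of $B=\bigcup_{r>0}r(h(D)+C\times K)$. Since $G$ is open, $S=B+G=\operatorname{cl}B+G$, which is then a sum of two convex sets. In this version, $\operatorname{int}C\ne\emptyset$ may be replaced by $C\neq\{0\}$.

We turn to the Kuhn-Tucker condition. For a mapping $f$ on $D$, write

$$f'(\bar x;v)=\lim_{t\downarrow0}\frac{f(\bar x+tv)-f(\bar x)}{t}\tag{3.6}$$

when the limit exists, as it does under Gateaux differentiability. The next statement contains [2, Theorem 3.4], where $C$ and $K$ are also assumed closed.

**Theorem 3.5.** *Under the hypotheses of Corollary 3.2, put $f=F(\bar x,\cdot)$, and suppose that $f'(\bar x;\eta(y,\bar x))$ and $g'(\bar x;\eta(y,\bar x))$ exist for every $y\in D$. Then $\bar x$ is a globally efficient solution of* (VEPC) *if and only if some $\varphi\in C^{+i}$ and $\psi\in K^*$ satisfy $\langle\psi,g(\bar x)\rangle=0$ and*

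$$\langle\varphi,f'(\bar x;\eta(y,\bar x))\rangle+\langle\psi,g'(\bar x;\eta(y,\bar x))\rangle\ge0,\quad\forall y\in D.\tag{3.7}$$

*Proof.* Fix $\varphi\in C^{+i}$ and $\psi\in K^*$. By Corollary 3.2, it is enough to show that $\bar x$ minimizes $L$ exactly when (3.7) holds. Applying $(\varphi,\psi)$ to (2.4) gives

$$\frac{L(\bar x+t\eta(y,\bar x))-L(\bar x)}{t}\le L(y)-L(\bar x),\quad y\in D,\ 0<t\le1.\tag{3.8}$$

As $t\downarrow0$, the quotient tends to the left-hand side of (3.7). If $\bar x$ minimizes $L$, the quotient is nonnegative, so (3.7) holds. If (3.7) holds, the limit in (3.8) gives $L(y)\ge L(\bar x)$. □

## 4. Application

The applications in [2, Section 4] follow, again without closedness of the cones.

Let $T$ assign to each $x\in D$ a continuous linear mapping $Tx:X\to Y$. The constrained vector variational inequality (VVIC) is (VEPC) with $F(x,y)=(Tx)(y-x)$.

**Theorem 4.1.** *Let $\bar x\in A$. Suppose that Slater's condition holds, $D$ is convex, $g$ is $K$-convex, and $g'(\bar x;y-\bar x)$ exists for every $y\in D$. Then $\bar x$ is a globally efficient solution of* (VVIC) *if and only if some $\varphi\in C^{+i}$ and $\psi\in K^*$ satisfy $\langle\psi,g(\bar x)\rangle=0$ and*

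$$\langle\varphi,(T\bar x)(y-\bar x)\rangle+\langle\psi,g'(\bar x;y-\bar x)\rangle\ge0,\quad\forall y\in D.\tag{4.1}$$

*Proof.* The mapping $F(\bar x,\cdot)$ is affine with linear part $T\bar x$. Apply Theorem 3.5 with $\eta(y,x)=y-x$. □

For $f:D\to Y$, the constrained vector optimization problem (VOP) is (VEPC) with $F(x,y)=f(y)-f(x)$.

**Theorem 4.2.** *Let $\bar x\in A$. Suppose that Slater's condition holds and that $y\mapsto(f(y)-f(\bar x),g(y))$ is generalized $C\times K$-subconvexlike. Then $\bar x$ is a globally efficient solution of* (VOP) *if and only if some $\varphi\in C^{+i}$ and $\psi\in K^*$ satisfy $\langle\psi,g(\bar x)\rangle=0$ and*

$$\langle\varphi,f(\bar x)\rangle+\langle\psi,g(\bar x)\rangle=\min_{y\in D}\{\langle\varphi,f(y)\rangle+\langle\psi,g(y)\rangle\}.\tag{4.2}$$

*If $D$, $f$, and $g$ satisfy the invexity, preinvexity, and differentiability assumptions of Theorem 3.5, then the subconvexlikeness is automatic and* (4.2) *may be replaced by* (3.7).

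*Proof.* Subtracting the constant $f(\bar x)$ from $f$ does not affect the minimizers in (4.2), preinvexity, or directional derivatives. Apply Theorem 3.1, the proof of Corollary 3.2, and Theorem 3.5. □

## References

[1] X.-H. Gong, "Optimality conditions for vector equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 342, no. 2, pp. 1455–1466, 2008.

[2] Q. Qiu, "Optimality conditions of globally efficient solution for vector equilibrium problems with generalized convexity," *Journal of Inequalities and Applications*, vol. 2009, Article ID 898213, 13 pages, 2009.

[3] X. M. Yang, "Alternative theorems and optimality conditions with weakened convexity," *Opsearch*, vol. 29, pp. 125–135, 1992.

[4] Z.-F. Wei and X.-H. Gong, "Kuhn-Tucker optimality conditions for vector equilibrium problems," *Journal of Inequalities and Applications*, vol. 2010, Article ID 842715, 15 pages, 2010.

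[5] X. J. Long, Y. Q. Huang, and Z. Y. Peng, "Optimality conditions for the Henig efficient solution of vector equilibrium problems with constraints," *Optimization Letters*, vol. 5, pp. 717–728, 2011.

[6] X. M. Yang, D. Li, and S. Y. Wang, "Near-subconvexlikeness in vector optimization with set-valued functions," *Journal of Optimization Theory and Applications*, vol. 110, no. 2, pp. 413–427, 2001.

[7] C. Schrage, "Remarks on Lagrange multiplier rules in set valued optimization," arXiv:1612.00255, 2016.

[8] X. M. Yang, "Generalized subconvexlike functions and multiple objective optimization," *Systems Science and Mathematical Sciences*, vol. 8, no. 3, pp. 254–259, 1995.

[9] G. Y. Chen and W. D. Rong, "Characterizations of the Benson proper efficiency for nonconvex vector optimization," *Journal of Optimization Theory and Applications*, vol. 98, no. 2, pp. 365–384, 1998.

[10] F. Flores-Bazán, N. Hadjisavvas, and C. Vera, "An optimal alternative theorem and applications to mathematical programming," *Journal of Global Optimization*, vol. 37, pp. 229–243, 2007.

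[11] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, Pa, USA, 1974.

[12] W. Rudin, *Functional Analysis*, McGraw-Hill, New York, NY, USA, 2nd edition, 1991.
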